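# Tight Scaling of Zonotopes in Linear Chance-Constrained Sets: A Dimension-Free Scheme and Its Computational Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**—Probabilistic scaling inflates a simple set, of given center and shape, inside a chance-constrained set. We ask how much size must be given up to compute the scaling factor in polynomial time, for $m$ joint linear inequalities with an arbitrary distribution. The scaled set must be safe at violation level $\varepsilon$, and it is compared with the largest one that is safe at level $\tau\varepsilon$. For zonotopes and $\tau<1/2$, one semidefinite program loses a factor independent of the dimension. As $\tau\varepsilon\to0$ with $\tau>0$ bounded away from $1/2$, this factor is $(1+o(1))\sqrt{m/((1-2\tau)\varepsilon)}$. This asymptotic value is optimal, even for boxes, if the Unique Games Conjecture holds and $\mathrm P\ne\mathrm{NP}$. Assuming only $\mathrm P\ne\mathrm{NP}$, for $\varepsilon\le1/2$ it is optimal within $\sqrt2$, and no constant loss is possible for $\tau\ge1/2$. For fixed $m$ and $\varepsilon,\tau\in(0,1/2)$, images of $\ell_p$ balls admit a dimension-free loss exactly when $p\ge2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For $p=1$ and $n$ generators, a loss $O(\ln n)$ is attainable, and order $\ln n/\ln\ln n$ is necessary under the randomized exponential time hypothesis.

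*Keywords*: chance constraints, probabilistic scaling, zonotopes, semidefinite programming, hardness of approximation

## 1. INTRODUCTION

A chance constraint allows a design specification to fail with a small probability. The designs that satisfy it form the *chance-constrained set* (CCS), which is usually nonconvex. Scenario methods [1, 2] and convex approximations [3, 4] produce good points of this set. In stochastic predictive control one needs more: a whole region of safe points, simple enough to be used online.

Probabilistic scaling [5] builds such a region offline. The user chooses a center and a shape, typically a linear image of an $\ell_p$ ball, and samples determine how far the shape is inflated. The result is safe with high confidence, but it may be much too small. Mirasierra, Mammarella, Dabbene and Alamo [6] addressed this by introducing *tight immersion*: the scaled set should be safe at level $\varepsilon$, but not at the stricter level $\tau\varepsilon$. Their pack-based scheme does not achieve this in high dimension, as Example 1 shows. How tight an efficient distribution-free scheme can be therefore remains to be determined.

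We answer this question asymptotically for zonotopes, which include boxes and parallelotopes, under $m$ joint linear constraints. For $0<\tau<1/2$, the loss in scale is governed by

$$
\kappa_0\doteq\sqrt{\frac{m\,(1-2\tau\varepsilon)}{(1-2\tau)\,\varepsilon}}. \tag{1}
$$

A single semidefinite program has a dimension-free loss. This loss is $(1+o(1))\kappa_0$ when $\tau\varepsilon\to0$ with $\tau$ bounded away from $1/2$. Conversely, any fixed loss below $\kappa_0/\sqrt2$ is NP-hard for $\varepsilon\le1/2$. Under the Unique Games Conjecture, so is any fixed loss below $\kappa_0$. The geometry is decisive: under standard complexity assumptions and for $\varepsilon<1/2$, no dimension-free loss is possible for $\ell_p$ shapes with $p<2$.

The closest earlier results lie outside control. The factorization theorems of Nikishin [7] and Maurey [8] turn bounds in probability into second-moment bounds after a small event is removed. Related statements in robust statistics are proved by minimax arguments [9, 10]. In particular, [10] compares directional quantiles with trimmed covariances for the Euclidean ball, up to constants and at constant probability levels. Hopkins and Li [11] prove hardness of a related Euclidean certification problem under the small-set expansion hypothesis. For quadratic maximization over a box, the semidefinite relaxation loses the factor $\pi/2$ [12]. Theorem 1 below is a factorization theorem with asymptotically sharp constants, in which neither $\pi/2$ nor Grothendieck's constant appears. To our knowledge, these constants, their computational optimality, and the lower bound for cross-polytopes are new. Other borrowed ideas are credited where they are used.

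Section 2 states the problem and gives an example. Section 3 collects preliminary notions. Section 4 contains the main results, on zonotopes, and Section 5 compares the other $\ell_p$ geometries. Three technical properties are proved in the appendices.

*Notation*: $[R]=\{1,\dots,R\}$, $\mathbb B_p^n$ is the unit $\ell_p$ ball of $\mathbb R^n$, $e_i$ is a coordinate vector, $\mathbf 1$ is the vector of ones, and $\oplus$ is Minkowski addition. For $X\succeq0$ we write $\|a\|_X=(a^\top Xa)^{1/2}$. The indicator of an event is $I\{\cdot\}$.

## 2. SCALING INSIDE A CHANCE-CONSTRAINED SET

Let $\theta\in\mathbb R^{n_\theta}$ be the design parameter, and let $w$ be an uncertainty with distribution $\Pr_{\mathcal W}$. We consider $m$ inequalities

$$
F(w)\theta\le b(w). \tag{2}
$$

No moment, independence or support condition is imposed on $(F,b)$. The violation probability and the $\varepsilon$-CCS are

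$$
V(\theta)\doteq\Pr\nolimits_{\mathcal W}\{F(w)\theta\not\le b(w)\},\qquad \Omega(\varepsilon)\doteq\{\theta:V(\theta)\le\varepsilon\}.
$$

As in [5], a center $\theta_c$ and a matrix $H\in\mathbb R^{n_\theta\times n}$ are given, and the candidate approximations are

$$
\mathcal S(\gamma)\doteq\theta_c\oplus\gamma H\mathbb B_p^n .
$$

These are zonotopes for $p=\infty$, ellipsoids for $p=2$, and images of the cross-polytope for $p=1$.

**Definition 1** [critical scaling factor]. We set $\gamma^*(\varepsilon)\doteq\sup\{\gamma>0:\mathcal S(\gamma)\subseteq\Omega(\varepsilon)\}$, with $\sup\emptyset=0$.

By Fatou's lemma $\Omega(\varepsilon)$ is closed, so a finite positive supremum is attained.

**Definition 2** [tight factor]. Let $\varepsilon,\tau\in(0,1)$ and $\kappa\ge1$. A number $\bar\gamma\in[0,\infty]$ is *$(\tau,\kappa)$-tight* if

$$
\gamma^*(\tau\varepsilon)/\kappa\ \le\ \bar\gamma\ \le\ \gamma^*(\varepsilon).
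$$

We call $\kappa$ the *loss*.

If $\mathcal S(\bar\gamma)$ is $\tau$-tight immersed in the sense of [6], then $\bar\gamma$ is $(\tau,1)$-tight. A $(\tau,\kappa)$-tight factor remains tight when $\tau$ is decreased.

We use two input models. In the *list model*, the distribution is a finite list of rational scenarios with rational probabilities. All NP-hardness statements refer to this model. A *sample-based scheme* sees only i.i.d. scenarios and must succeed with probability at least $2/3$ for every distribution. It is polynomial if it draws polynomially many samples in the dimensions and, on rational data, runs in time polynomial in their length. Since a list can be sampled, NP-hardness excludes such a scheme unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Example 1.** Let $\mathcal S(\gamma)=\gamma\mathbb B_\infty^n$, and let the constraint be $a^\top\theta\le1$, where $a$ is a uniformly chosen row of an $n\times n$ Hadamard matrix. Since $\mathbb E\,aa^\top$ is the identity, $V\le n\gamma^2$ on $\mathcal S(\gamma)$. Hence $\gamma^*(\tau\varepsilon)\ge\sqrt{\tau\varepsilon/n}$.

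Pack-based scaling requires every point of the box to violate at most $s$ constraints in each pack. Take $s+1$ samples of one pack, and let $x$ be the sum of the distinct rows among them. Then $\|x\|_\infty\le s+1$, and $a^\top x=n$ for each of these samples. Thus every draw gives $\bar\gamma\le(s+1)/n$, and the loss is at least $\sqrt{n\tau\varepsilon}/(s+1)$.

The pack parameters of [6] do not depend on $n$. For instance, its Table 1 gives $s=2$ for $\varepsilon=0.05$ and $\tau=0.2$. When $n=1024$, the resulting box always lies in $\Omega(\tau\varepsilon)$. Therefore the non-inclusion asserted in [6, Theorem 2] fails in general. Its proof passes from an event about the whole set to an event about a fixed point, although the violating point depends on the pack. The safety guarantee of [6, Theorem 1] is not affected.

## 3. PRELIMINARY NOTIONS

### 3.1. Normalized Scenarios

Consider $N$ scenarios with probabilities $\lambda_1,\dots,\lambda_N$. At the point $\theta_c+\gamma Hx$, a row $f_j^\top\theta\le b_j$ of (2) reads

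$$
\gamma f_j^\top Hx\le\Delta_j,\qquad \Delta_j\doteq b_j-f_j^\top\theta_c .
$$

Rows of the form $0\le0$ are replaced by $0\le1$.

**Definition 3** [regular scenario]. Scenario $k$ is *regular* if all its slacks $\Delta_j$ are positive. In that case $A_k\in\mathbb R^{m\times n}$ is the matrix with rows $a_{kj}^\top=f_j^\top H/\Delta_j$, and the constraint becomes $\gamma A_kx\le\mathbf 1$. For an irregular scenario we set $A_k=0$.

An irregular scenario is violated for every $x$ in some open halfspace $\{a^\top x>0\}$ with $a\ne0$.

### 3.2. Known Hardness Results

A *game* is a finite rational distribution of triples $(u,v,\pi)$. Here $u$ and $v$ range over two disjoint vertex sets, and $\pi:[R]\to[R']$ is a map. A labeling $\chi$ of the vertices satisfies a triple if $\pi(\chi(v))=\chi(u)$. The *value* of the game is the largest probability of satisfaction. The game is *unique* if $R=R'$ and every $\pi$ is a permutation. All reductions start from a 3SAT formula.

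**Definition 4** [hypothesis $\mathrm{UG}(h)$]. For every $\nu>0$, there are $R$ and a polynomial reduction to unique games with the following properties. An unsatisfiable formula gives value at most $\nu$. A satisfiable formula gives a labeling such that, with probability at least $h-\nu$ over $u$, the conditional probability of satisfaction given $u$ is at least $1-\nu$.

By Markov's inequality, $\mathrm{UG}(1)$ is equivalent to the Unique Games Conjecture [13]. A proof of this conjecture was announced in 2026 (see [14, Section 1.1]). We keep it as a hypothesis.

**Property 1** [published results].

(i) $\mathrm{UG}(1/2)$ holds. This is the main theorem of [15], which builds on the 2-to-2 games theorem [16].

(ii) For every $\zeta>0$, there is a polynomial reduction to lists of rational vectors $a$ with the following properties. In the satisfiable case, some $z$ has $a^\top z>0$ for at least a fraction $1-\zeta$ of the list. In the unsatisfiable case, every $z$ has $a^\top z>0$ for at most a fraction $1/2+\zeta$. This is the theorem of [17] on halfspaces, in homogeneous coordinates.

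(iii) There is a rational $c_0>0$ such that, for every integer $r\ge1$, a formula with $T$ clauses reduces in time $T^{O(r)}$ to a game with $v$ uniformly distributed, $R=7^r$ and $R'=2^r$. Its value is $1$ in the satisfiable case and at most $2^{-c_0r}$ otherwise [18, 19].

(iv) For $1<p<2$, it is NP-hard to approximate the matrix norm $\|Q\|_{p\to p}$ within any constant factor [20].

## 4. TIGHT SCALING OF ZONOTOPES

### 4.1. Semidefinite Scaling

The scheme applies to every $p\in[2,\infty]$. Let $p^\sharp$ be the exponent conjugate to $p/2$, so that $p^\sharp=1$ for zonotopes. Define

$$
\begin{aligned}
\bar\gamma^2\doteq\sup_{y,t,d}\quad&\sum_k\lambda_ky_k-(1-\varepsilon)t\\
\text{s.t.}\quad&0\le y_k\le t,\qquad y_k=0\ \text{ for irregular }k,\\
&\sum_k\lambda_ky_kA_k^\top A_k\preceq\operatorname{diag}(d),\qquad\|d\|_{p^\sharp}\le1 .
\end{aligned}\tag{3}
$$

The ratio $y_k/t$ is the retained fraction of scenario $k$. The program thus discards part of the distribution and applies Markov's inequality to the rest. It does not use $\tau$.

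**Theorem 1** [semidefinite scaling]. *Let $p\in[2,\infty]$ and $\varepsilon\in(0,1)$, and let the distribution be finitely supported. For all $\tau\in(0,1/2)$ and $\eta\in(0,1/2]$ with $2\tau<1-\eta$, the factor $\bar\gamma$ in (3) is $(\tau,\kappa)$-tight, where*

$$
\kappa^2=\frac m\varepsilon\cdot\frac{(1-\eta)^{-3}+2^{30}\eta^{-10}\tau\varepsilon}{1-2\tau/(1-\eta)} . \tag{4}
$$

*In particular, the loss is $O(\sqrt{m/\varepsilon})$ for fixed $\tau<1/2$. It is $(1+o(1))\kappa_0$ as $\tau\varepsilon\to0$ with $\tau$ bounded away from $1/2$, uniformly in $m$, the dimensions and the distribution.*

**Proof.** *Safety.* Take a feasible point of (3) with objective $\gamma^2>0$. Then $t>0$. Let $x\in\mathbb B_p^n$ and $\theta=\theta_c+\gamma Hx$, and let $\mathcal V$ be the set of scenarios violated by $\theta$. Every regular $k\in\mathcal V$ has $\gamma\|A_kx\|_2>1$, so

$$
\sum_{k\in\mathcal V}\lambda_ky_k\le\gamma^2\sum_k\lambda_ky_k\|A_kx\|_2^2\le\gamma^2\sum_id_ix_i^2\le\gamma^2 .
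$$

Also, $\sum_{k\notin\mathcal V}\lambda_ky_k\le t(1-V(\theta))$. Adding the two bounds gives

$$
\gamma^2+(1-\varepsilon)t\le\gamma^2+t(1-V(\theta)).
$$

Hence $V(\theta)\le\varepsilon$, and $\bar\gamma\le\gamma^*(\varepsilon)$.

*Tightness.* Put $\alpha=\tau\varepsilon$. We may assume $\gamma^*(\alpha)>0$, and we take $0<\gamma<\gamma^*(\alpha)$. Let

$$
\mathcal X\doteq\{X\succeq0:\|(X_{11},\dots,X_{nn})\|_{p/2}\le1\}.
$$

Fix a positive definite $X\in\mathcal X$, and put $\sigma_k=\gamma\max_j\|a_{kj}\|_X$.

Property 2 in Appendix A provides random vectors $x'$ and $x''$ whose $i$th coordinates are bounded in absolute value by $\sqrt{X_{ii}}$. Both lie in $\mathbb B_p^n$, so the corresponding points of $\mathcal S(\gamma)$ have violation probability at most $\alpha$.

By (A.1), the point corresponding to $x'$ violates each scenario with $\sigma_k\ge(1-\eta)^{-3/2}$ with probability at least $\eta^6/16$. Exchanging the two expectations yields

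$$
\sum_k\lambda_kI\{\sigma_k\ge(1-\eta)^{-3/2}\}\le16\eta^{-6}\alpha . \tag{5}
$$

Set $y_k=0$ if scenario $k$ is irregular or $\sigma_k\ge2^{13}\eta^{-2}$, and set $y_k=1$ otherwise. By (A.2), the point corresponding to $x''$ violates each scenario with $y_k=0$ with probability at least $(1-\eta)/2$. These scenarios therefore have total probability at most $\beta\doteq2\alpha/(1-\eta)$. Thus $y$ belongs to

$$
\mathcal Y_\beta\doteq\Big\{y\in[0,1]^N:\ \sum_k\lambda_ky_k\ge1-\beta,\ \ y_k=0\text{ for irregular }k\Big\}.
$$

Since $\gamma^2\operatorname{tr}(A_kXA_k^\top)\le m\sigma_k^2$, inequality (5) gives

$$
\gamma^2\sum_k\lambda_ky_k\operatorname{tr}(A_kXA_k^\top)\le B\doteq m\big((1-\eta)^{-3}+2^{30}\eta^{-10}\alpha\big). \tag{6}
$$

The minimum of the left side over $\mathcal Y_\beta$ is continuous in $X$, so it is at most $B$ on all of $\mathcal X$. The left side is bilinear in $(y,X)$, and both sets are convex and compact. By the minimax theorem, a single $y\in\mathcal Y_\beta$ satisfies (6) for every $X\in\mathcal X$.

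For this $y$, let $\Sigma=\sum_k\lambda_ky_kA_k^\top A_k$. Conic duality, with both problems strictly feasible, gives

$$
\min\{\|d\|_{p^\sharp}:\operatorname{diag}(d)\succeq\Sigma\}=\max_{X\in\mathcal X}\operatorname{tr}(\Sigma X)\le B/\gamma^2 .
$$

If $d$ is a minimizer, then $(\gamma^2/B)(y,1,d)$ is feasible in (3). Its objective is at least $\gamma^2(\varepsilon-\beta)/B=\gamma^2/\kappa^2$. Letting $\gamma\uparrow\gamma^*(\alpha)$ proves (4). For the asymptotic claim, take $\eta=(\tau\varepsilon)^{1/11}$. □

*Remark 1.* The scheme is polynomial for rational data and for $p$ rational or infinite. If the regular scenarios with $A_k=0$ have probability at least $1-\varepsilon$, one may return $\infty$. If all regular scenarios together have probability at most $1-\varepsilon$, then $\bar\gamma=0$. Otherwise, delete the irregular variables and restrict (3) to nonnegative objective values. The inner and outer radii of this set, and the optimal value, have logarithms of polynomial size. The ellipsoid method [21] then finds a feasible point of any prescribed relative accuracy in polynomial time.

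*Remark 2.* The constant $2^{30}$ is not optimized, and (4) is not intended as a numerical design rule. Safety does not involve this constant. In Example 1, the feasible point $y_k=t=d_i=1/n$ already gives $\bar\gamma\ge\sqrt{\varepsilon/n}$.

### 4.2. Choice of the Sample Size

**Corollary 1** [sample-based scaling]. *There is an absolute constant $C$ with the following property. Let $p\in[2,\infty]$ and $\varepsilon,\tau,\zeta,\delta\in(0,1)$. Put $\varepsilon'=(1-\zeta)\varepsilon$ and $\tau'=(\tau+\zeta)/(1-\zeta)$, and suppose $\tau'<1/2$. From an arbitrary distribution, draw*

$$
N\ge\frac C{\zeta^2\varepsilon}\Big(n_\theta\ln(2m)\ln\frac2\varepsilon+\ln\frac1\delta\Big)
$$

*i.i.d. scenarios, and solve (3) at level $\varepsilon'$ with $\lambda_k=1/N$. With probability at least $1-\delta$, the result is $(\tau,\kappa)$-tight for the true distribution at level $\varepsilon$, where $\kappa$ is given by (4) at $(\varepsilon',\tau')$.*

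**Proof.** The violation events, indexed by $\theta$, have VC dimension $O(n_\theta\ln(2m))$, because $N$ scenarios define only $mN$ hyperplanes in $\mathbb R^{n_\theta}$. Let $\hat V$ be the empirical violation probability and $\hat\Omega$ the empirical CCS. The relative deviation bound of [22, 23] states that, for this $N$ and with probability at least $1-\delta$,

$$
|\hat V(\theta)-V(\theta)|\le\zeta\max\{V(\theta),\varepsilon\}\quad\text{for all }\theta .
$$

On this event, $\hat\Omega(\varepsilon')\subseteq\Omega(\varepsilon)$ and $\Omega(\tau\varepsilon)\subseteq\hat\Omega(\tau'\varepsilon')$. Apply Theorem 1 to the empirical distribution. □

### 4.3. Optimality of the Loss

Program (3) uses only second moments and a union bound over the rows. The next theorem limits what any other efficient method can gain.

**Theorem 2** [hardness for boxes]. *Let $h\in\{1/2,1\}$ and suppose that $\mathrm{UG}(h)$ holds. Fix $m\ge1$, $\kappa\ge1$ and $\varepsilon,\tau\in(0,1)$ with $\varepsilon\le h$. Computing a $(\tau,\kappa)$-tight factor for $\mathcal S(\gamma)=\gamma\mathbb B_\infty^n$ is NP-hard in each of the following cases:*

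*(i) $\tau<1/2$ and $\kappa<\sqrt h\,\kappa_0$;*

*(ii) $\tau\ge1/2$.*

The hypothesis is a theorem for $h=1/2$. In particular, for $\varepsilon\le1/2$, the loss $\kappa=1$ demanded by tight immersion is NP-hard for every $\tau\in(0,1)$.

The proof regards a point of the box as a family of bounded functions on a discrete cube. The constraints evaluate their multilinear extensions far outside that cube. Coordinate functions become large there, whereas functions without an influential coordinate remain essentially bounded. The decoding step is that of [24]. Evaluation at variables with matching moments also underlies [25].

**Proof.** Case (ii) follows from case (i), because $\kappa_0\to\infty$ as $\tau\uparrow1/2$ and tightness is preserved when $\tau$ decreases. Assume (i).

*Parameters.* Since $\varepsilon\le h$, we have $h\kappa_0^2>m$. Choose a rational $K$ with $\max\{\kappa,\sqrt m\}<K<\sqrt h\,\kappa_0$. By (1),

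$$
2\tau\varepsilon+(1-2\tau\varepsilon)hm/K^2>\varepsilon .
$$

We can therefore choose a rational $\omega$ slightly below $2\tau\varepsilon$, then a small rational $\zeta>0$, and then a rational $\gamma_1$, such that

$$
\omega(1-\zeta)+(1-\omega)(h-\zeta)m/K^2>\varepsilon, \tag{7a}
$$

$$
\omega(1/2+\zeta)+(m+1)\zeta\le\tau\varepsilon, \tag{7b}
$$

$$
\frac{1+\zeta}{(1-\zeta)^2K}<\gamma_1<\frac1\kappa . \tag{7c}
$$

Let $D$ and $\iota$ be given by Property 3 in Appendix B for these $K$ and $\zeta$. Put $\nu=\zeta\iota^2/(4D)\le\zeta$.

*Construction.* From one formula, build both the unique game of Definition 4 and the list of Property 1(ii). A solvable rational system of strict homogeneous inequalities has a solution of polynomial bit length. After multiplying the list by a sufficiently large integer of polynomial length, we may therefore assume the following: in the satisfiable case, some $z$ with $\|z\|_\infty\le\gamma_1$ has $a^\top z>1$ for at least a fraction $1-\zeta$ of the list.

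The design vector consists of $z$ and one table $\theta_v:\{-1,1\}^R\to\mathbb R$ for each vertex $v$. Each table is identified with its multilinear extension to $\mathbb R^R$. Define

$$
\phi_u(x)\doteq\mathbb E\big[\theta_v(x_{\pi(1)},\dots,x_{\pi(R)})\,\big|\,u\big].
$$

With probability $\omega$, the scenario is $a^\top z\le1$ for a random $a$ from the list, padded with trivial rows.

With probability $1-\omega$, draw $u$ and, independently, vectors $\xi^1,\dots,\xi^m\in\mathbb R^R$ as follows. The $R$ vectors $(\xi_i^1,\dots,\xi_i^m)$ are independent. Each equals $Ke_j$ with probability $K^{-2}$ for every $j\in[m]$, and equals $0$ otherwise. The scenario is

$$
\phi_u\big((1-\zeta)\xi^j+\zeta\mathbf 1/K\big)\le1+\zeta,\qquad j\in[m]. \tag{8}
$$

These rows are linear in the tables and have rational coefficients. As $R$ is constant, all scenarios can be listed in polynomial time.

*Satisfiable case.* Take the $z$ above and $\theta_v(x)=\gamma_1x_{\chi(v)}$. This point lies in $\mathcal S(\gamma_1)$. Each $\phi_u$ is a linear form with nonnegative coefficients. With probability at least $h-\zeta$ over $u$, its coefficient at $\chi(u)$ is at least $\gamma_1(1-\zeta)$.

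Given such a $u$, with probability $m/K^2$ some $j$ has $\xi^j_{\chi(u)}=K$. All arguments in (8) are nonnegative, so the left side of that row is at least $\gamma_1(1-\zeta)^2K$. By (7c) the row is violated. Now (7a) gives $V>\varepsilon$ at this point, and hence $\gamma^*(\varepsilon)\le\gamma_1$.

*Unsatisfiable case.* Take any point of $\mathcal S(1)$. All $\theta_v$ and $\phi_u$ are bounded by one on the cube. With influences as defined in Appendix B, call $u$ *influential* if $\operatorname{Inf}_i(\phi_u)>\iota$ for some $i$, and label it with one such $i$. By convexity,

$$
\iota<\mathbb E\big[\operatorname{Inf}_{\pi^{-1}(i)}(\theta_v)\,\big|\,u\big].
$$

Influences are at most one. Thus, with conditional probability at least $\iota/2$, the label $\pi^{-1}(i)$ belongs to

$$
\mathcal L_v\doteq\{l:\operatorname{Inf}_l(\theta_v)\ge\iota/2\}.
$$

The influences of $\theta_v$ sum to at most $D$, so $|\mathcal L_v|\le2D/\iota$. Label each $v$ uniformly from $\mathcal L_v$ when this set is nonempty, and label all remaining vertices arbitrarily. The expected probability of satisfaction is at least $\Pr\{u\text{ is influential}\}\,\iota^2/(4D)$. It is also at most $\nu$, so $\Pr\{u\text{ is influential}\}\le\zeta$.

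For every other $u$, Property 3 shows that each row of (8) is violated with probability at most $\zeta$. Together with Property 1(ii) and (7b), this gives $V\le\tau\varepsilon$ throughout $\mathcal S(1)$. Hence $\gamma^*(\tau\varepsilon)\ge1$.

A $(\tau,\kappa)$-tight factor is thus at most $\gamma_1$ in the satisfiable case, and at least $1/\kappa>\gamma_1$ in the unsatisfiable case. It decides the formula. □

## 5. COMPARISON OF GEOMETRIES

The cross-polytope has only $2n$ vertices, so it might seem easier to scale than the box. The CCS is not convex, however, and checking vertices certifies nothing about the other points. For $p=1$ we replace (3) by the linear program

$$
\begin{aligned}
\bar\gamma\doteq\sup_{y,t}\quad&\sum_k\lambda_ky_k-(1-\varepsilon)t\\
\text{s.t.}\quad&0\le y_k\le t,\qquad y_k=0\ \text{ for irregular }k,\\
&\sum_k\lambda_ky_k\|A_ke_i\|_\infty\le1,\qquad i\in[n].
\end{aligned}\tag{9}
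$$

**Theorem 3** [cross-polytopes]. *Let $p=1$ and $\varepsilon,\tau\in(0,1)$.*

*(i) Suppose $\tau<1/2$, and put $\eta=(1-2\tau)/4$ and $\Lambda=4\ln n+16/(\eta\varepsilon)$. For every finitely supported distribution, the factor (9) is $(\tau,2m\Lambda/\eta^2)$-tight.*

*(ii) For every constant $\kappa$, computing a $(\tau,\kappa)$-tight factor for $\mathcal S(\gamma)=\gamma\mathbb B_1^n$ is NP-hard, already for $m=1$. Under the randomized exponential time hypothesis, there is $c=c(\varepsilon,\tau)>0$ such that no polynomial sample-based scheme has loss at most $c\ln n/\ln\ln n$ for all large $n$.*

**Proof.** (i) For a feasible point with objective $\gamma>0$ and for $x\in\mathbb B_1^n$, the violated scenarios satisfy

$$
\sum_{k\in\mathcal V}\lambda_ky_k\le\gamma\sum_k\lambda_ky_k\|A_kx\|_\infty\le\gamma .
$$

Safety follows as in Theorem 1.

For tightness, take $0<\gamma<\gamma^*(\tau\varepsilon)$ and a probability vector $q$ with positive entries. Let $x_i=q_iC_i/\Lambda$, where the $C_i$ are independent standard Cauchy variables. Put $W=\sum_i\min\{q_i|C_i|,\Lambda\}$. Integrating the bound $\Pr\{|C_i|>z\}\le\min\{1,1/z\}$ gives

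$$
\mathbb EW\le\sum_iq_i\big(1+\ln(\Lambda/q_i)\big)\le1+\ln(n\Lambda)\le\Lambda/2,\qquad\operatorname{Var}W\le2\Lambda .
$$

If $\|x\|_1>1$, then $W\ge\Lambda$. By Chebyshev's inequality this has probability at most $8/\Lambda\le\eta\varepsilon$. Therefore

$$
\mathbb E\,V(\theta_c+\gamma Hx)\le(\tau+\eta)\varepsilon . \tag{10}
$$

Put $\sigma_k=(\gamma/\Lambda)\max_j\sum_iq_i|(A_k)_{ji}|$. By stability of the Cauchy law, a regular scenario is violated with probability at least $\pi^{-1}\arctan\sigma_k$. This is at least $(1-\eta)/2$ if $\sigma_k>1/\eta$, and at least $\eta\sigma_k/4$ otherwise. An irregular scenario is violated with probability at least $1/2$.

Let $y$ be the indicator of the regular scenarios with $\sigma_k\le1/\eta$. By (10), $y\in\mathcal Y_\beta$ with

$$
\beta=\frac{2(\tau+\eta)\varepsilon}{1-\eta}\le(1-\eta)\varepsilon .
$$

Inequality (10) also gives

$$
\gamma\sum_iq_i\sum_k\lambda_ky_k\|A_ke_i\|_\infty\le m\Lambda\sum_k\lambda_ky_k\sigma_k\le B\doteq2m\Lambda\varepsilon/\eta .
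$$

By continuity and the minimax theorem, a single $y\in\mathcal Y_\beta$ bounds the leftmost expression by $B$ for all probability vectors $q$. Then $(\gamma/B)(y,1)$ is feasible in (9), with objective at least $\gamma\eta\varepsilon/B=\gamma\eta^2/(2m\Lambda)$.

(ii) Fix a rational $\rho\in(\varepsilon,1)$. Apply Property 4 in Appendix C to the game of Property 1(iii), with $r$ large and $J=\lfloor c_0r/3\rfloor$. In the satisfiable case $\gamma^*(\varepsilon)\le1$. In the unsatisfiable case,

$$
\gamma^*(\tau\varepsilon)\ge\big((1-\rho)\tau\varepsilon J-1\big)/2\ge c_1r,
$$

where $c_1=c_1(\varepsilon,\tau)>0$. Any loss below $c_1r$ therefore decides the formula. For constant $r$ the scenarios can be listed in polynomial time, which proves NP-hardness.

Now take $r=\lceil\sqrt T\rceil$. A scenario can be sampled in time $T^{O(r)}$, and $7^r\le n\le T^{O(r)}$. Thus $\ln n/\ln\ln n=O(r)$. For $c$ small enough, the assumed scheme would decide 3SAT with bounded error in time $\exp(O(\sqrt T\ln T))$, contrary to the hypothesis. □

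The proof of Corollary 1 applies unchanged to (9), so part (i) also yields a sample-based scheme.

**Corollary 2** [classification of $\ell_p$ shapes]. *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $m\ge1$ and $\varepsilon,\tau\in(0,1/2)$, and let $p\ge1$ be rational or infinite. A polynomial sample-based scheme with loss independent of the dimensions exists if and only if $p\ge2$.*

**Proof.** Corollary 1 covers $p\ge2$, and Theorem 3(ii) covers $p=1$. Let $1<p<2$, and let $Q\ne0$ be a rational matrix with $r$ rows. Consider $\mathcal S(\gamma)=\gamma\mathbb B_p^n$ and the constraint $\xi^\top Q\theta\le1$, where $\xi$ has i.i.d. symmetric $p$-stable entries. Its left side has the law of $\|Q\theta\|_p\,\xi_1$.

Let $z_\alpha$ be the upper $\alpha$-quantile of $\xi_1$, so that $z_{\tau\varepsilon}>z_\varepsilon>0$. Round each $\xi_i$ to a rational grid, with error at most $z_\varepsilon/(2r)$. This changes the left side by at most $z_\varepsilon\|Q\theta\|_p/2$. For the rounded distribution,

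$$
\frac1{2z_{\tau\varepsilon}\|Q\|_{p\to p}}\le\gamma^*(\tau\varepsilon)\le\gamma^*(\varepsilon)\le\frac2{z_\varepsilon\|Q\|_{p\to p}} .
$$

The formula of [26] samples this distribution in polynomial time, up to exponentially small total variation error. A constant loss would therefore approximate $\|Q\|_{p\to p}$ within a constant, contradicting Property 1(iv). □

**Table 1.** Loss of polynomial sample-based schemes for fixed $m$ and $\varepsilon,\tau\in(0,1/2)$. The term $o(1)$ refers to the limit in Theorem 1.

| Shape | Attained | Excluded | Assumption for exclusion |
|---|---|---|---|
| $p=\infty$ | $(1+o(1))\kappa_0$ | below $\kappa_0/\sqrt2$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
| $p=\infty$ | $(1+o(1))\kappa_0$ | below $\kappa_0$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and $\mathrm{UG}(1)$ |
| $2\le p<\infty$ | $(1+o(1))\kappa_0$ | not studied here | none |
| $1<p<2$ | not studied here | every constant | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
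| $p=1$ | $O(\ln n)$ | $c\ln n/\ln\ln n$ | randomized exponential time hypothesis |

## 6. CONCLUSIONS

For linear chance constraints and $\tau<1/2$, a zonotope can be scaled in polynomial time with a loss that depends on neither the dimension nor the distribution. One semidefinite program suffices. In the limit of Theorem 1, its loss is optimal within $\sqrt2$ for $\varepsilon\le1/2$ if $\mathrm P\ne\mathrm{NP}$, and optimal to leading order if the Unique Games Conjecture also holds. Cross-polytopes admit no dimension-free guarantee unless $\mathrm P=\mathrm{NP}$. This gives a computational criterion for choosing between the two polyhedral $\ell_p$ shapes. We have not determined the best loss at fixed $(\varepsilon,\tau)$, nor treated nonlinear constraints or the choice of center and shape.

## APPENDIX A

**Property 2** [rounding into a box]. Let $X\succ0$ and $\eta\in(0,1/2]$. There are random vectors $x',x''$ with $|x_i'|,|x_i''|\le\sqrt{X_{ii}}$ such that, for every $a\ne0$,

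$$
\Pr\{a^\top x'>(1-\eta)^{3/2}\|a\|_X\}\ge\eta^6/16, \tag{A.1}
$$

$$
\Pr\{a^\top x''>2^{-13}\eta^2\|a\|_X\}\ge(1-\eta)/2. \tag{A.2}
$$

The Gaussian identity in the proof is classical; see [27] for its use in rounding and [28] for a size-biased form. The fixed point, in the spirit of Maurey's extrapolation argument [8], converts it into a probability bound valid for every $a$.

**Proof.** By rescaling coordinates, assume $X_{ii}=1$. If $Y$ is a correlation matrix and $G\sim\mathcal N(0,Y)$, then $\operatorname{sign}G$ has covariance $\frac2\pi\arcsin[Y]$, with the arcsine taken entrywise. Hence

$$
Y\mapsto(1-\eta)X+\eta\tfrac2\pi\arcsin[Y]
$$

maps the convex compact set of correlation matrices continuously into itself. By Brouwer's theorem it has a fixed point $Y$. Take $x'=\operatorname{sign}G$ for this $Y$. The fixed-point equation gives

$$
Y\succeq(1-\eta)X,\qquad\mathbb E\,x'x'^\top\preceq Y/\eta .
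$$

Put $U=a^\top x'/\|a\|_Y$ and $Z=a^\top G/\|a\|_Y$. Then $Z$ is standard normal and $\mathbb EU^2\le1/\eta$. Since $\mathbb E[G_j\operatorname{sign}G_i]=\sqrt{2/\pi}\,Y_{ij}$,

$$
\mathbb E\,UZ=\sqrt{2/\pi}=\mathbb E|Z| .
$$

This equality is the reason no factor $\pi/2$ is lost. Let $\mathcal E=\{|U|>1-\eta\}$. The complement of $\mathcal E$ contributes at most $(1-\eta)\mathbb E|Z|$ to $\mathbb E\,UZ$. By Hölder's inequality,

$$
\eta\sqrt{2/\pi}\le\mathbb E\big[|U||Z|\,I\{\mathcal E\}\big]\le\eta^{-1/2}\,3^{1/4}\Pr\{\mathcal E\}^{1/4}.
$$

Thus $\Pr\{\mathcal E\}\ge4\eta^6/(3\pi^2)\ge\eta^6/8$. The symmetry of $U$ and the bound $\|a\|_Y\ge\sqrt{1-\eta}\,\|a\|_X$ give (A.1).

For (A.2), let $k=\lceil2^{10}/\eta\rceil$. Take independent copies $x^1,\dots,x^k$ of the vector just constructed, with its parameter set to $1/2$. Each satisfies $|a^\top x^l|>\|a\|_X/3$ with probability at least $2^{-9}$. The probability that none does is at most $e^{-2/\eta}\le\eta/2$.

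Set $x''=k^{-1}\sum_l\omega_lx^l$, with independent weights $\omega_l$ uniform on $[-1,1]$. Condition on all the $x^l$, and suppose that some index $l$ satisfies the inequality above. Given also the other weights, $a^\top x''$ is uniform on an interval of length at least $2\|a\|_X/(3k)$. Consequently,

$$
\Pr\{|a^\top x''|\le2^{-13}\eta^2\|a\|_X\}\le\eta/2+3k\,2^{-13}\eta^2\le\eta .
$$

Symmetry gives (A.2). □

## APPENDIX B

Fix $K>1$ and put $\mu=1/K$. Expand a multilinear polynomial as

$$
\phi(x)=\sum_{S\subseteq[R]}\hat\phi(S)\prod_{i\in S}\frac{x_i-\mu}{\sqrt{1-\mu^2}} .
$$

For a degree bound $D$, its influences are

$$
\operatorname{Inf}_i(\phi)\doteq\sum_{S\ni i,\ |S|\le D}\hat\phi(S)^2 .
$$

The products in the expansion are orthonormal whenever the $x_i$ are independent with mean $\mu$ and second moment one. In particular, $\sum_S\hat\phi(S)^2\le1$ if $|\phi|\le1$ on $\{-1,1\}^R$.

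We use the invariance principle of [29] in the following form. Let $P$ be a multilinear polynomial of degree at most $D$. Suppose that its squared coefficients sum to at most one, and that those involving any one variable sum to at most $\iota$. Let $Z$ and $Z'$ each have independent coordinates with mean zero, variance one and third absolute moment at most $b$. Then, for smooth $\psi$,

$$
|\mathbb E\psi(P(Z))-\mathbb E\psi(P(Z'))|\le C(D,b)\,\|\psi'''\|_\infty\sqrt\iota . \tag{B.1}
$$

**Property 3** [bounded extrapolation]. For $K>1$ and $\zeta\in(0,1)$, there are $D\ge1$ and $\iota\in(0,1]$, independent of $R$, with the following property. Let $\xi$ have independent coordinates, equal to $K$ with probability $K^{-2}$ and to $0$ otherwise. If $|\phi|\le1$ on $\{-1,1\}^R$ and all influences of $\phi$ are at most $\iota$, then

$$
\Pr\{\phi((1-\zeta)\xi+\zeta\mu\mathbf 1)>1+\zeta\}\le\zeta .
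$$

**Proof.** Put $P(x)=\phi((1-\zeta)x+\zeta\mu\mathbf 1)$. Its coefficients are $(1-\zeta)^{|S|}\hat\phi(S)$. Let $\xi'$ have independent coordinates in $\{-1,1\}$ with mean $\mu$. The coordinates of both $\xi$ and $\xi'$ have mean $\mu$ and second moment one, and their standardized third absolute moments depend only on $K$. By multilinearity, $|\phi|\le1$ on $[-1,1]^R$. Hence $|P(\xi')|\le1$.

Choose a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals one on $[1+\zeta,\infty)$. Then $\mathbb E\psi(P(\xi'))=0$. Under either law, the terms of $P$ of degree above $D$ have $L_2$ norm at most $(1-\zeta)^D$. Applying (B.1) to the remaining terms gives

$$
\Pr\{P(\xi)>1+\zeta\}\le\mathbb E\psi(P(\xi))\le2\|\psi'\|_\infty(1-\zeta)^D+C(D,b)\|\psi'''\|_\infty\sqrt\iota .
$$

Choose first $D$ and then $\iota$ so that each term is at most $\zeta/2$. □

## APPENDIX C

The following construction averages over all dyadic sample sizes, a device used for other problems in [14, 30].

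Take a game in which $v$ is uniform on a set of $n_v$ vertices, an integer $J\ge1$, and a rational $\rho\in(0,1)$. The design vector has coordinates $\theta(v,l)$ with $l\in[R]$. A scenario is drawn as follows.

1. Choose $s$ uniformly from $\{2,4,\dots,2^J\}$.
2. Draw $u$, and then $s$ conditionally independent triples $(u,v_i,\pi_i)$.
3. Draw independent $\xi_1,\dots,\xi_{R'}$, equal to $1$ with probability $\rho$ and to $-\rho/(1-\rho)$ otherwise.

The constraint is

$$
\frac{n_v}s\sum_{i=1}^s\sum_{l\in[R]}\theta(v_i,l)\,\xi_{\pi_i(l)}\le1 . \tag{C.1}
$$

**Property 4.** If the game has value one, then for every $\gamma>1$ some $\theta$ with $\|\theta\|_1=\gamma$ has $V(\theta)=\rho$. If the value is at most $8^{-J}$, then for every $\theta$,

$$
V(\theta)\le\frac{2\|\theta\|_1+1}{(1-\rho)J} .
$$

**Proof.** For a labeling $\chi$ satisfying all triples, take $\theta(v,l)=(\gamma/n_v)I\{l=\chi(v)\}$. The left side of (C.1) equals $\gamma\xi_{\chi(u)}$, which proves the first claim.

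For the second claim, put $W(v)=n_v\sum_l|\theta(v,l)|$, so that $\mathbb EW=\|\theta\|_1$. Fix $s$ and define $z_i\in\mathbb R^{R'}$ by

$$
z_i(l')=n_v\,I\{W(v_i)\le s\}\sum_{l:\,\pi_i(l)=l'}\theta(v_i,l).
$$

Outside an event of probability at most $s\Pr\{W>s\}$, the left side of (C.1) equals $s^{-1}\sum_i\xi^\top z_i$.

We have $\|z_i\|_2\le W(v_i)I\{W(v_i)\le s\}$. To bound the cross terms, draw labels $l_i$ independently with probabilities proportional to $|\theta(v_i,\cdot)|$, choosing arbitrarily if this vector is zero. Then

$$
\mathbb E|z_1^\top z_2|\le s^2\Pr\{\pi_1(l_1)=\pi_2(l_2)\}\le s^28^{-J}\le1/J .
$$

The middle inequality holds because this probability is the expected satisfaction of a random labeling: each $v$ draws its label as above, and each $u$ uses an independent copy of $\pi_2(l_2)$.

The coordinates of $\xi$ have mean zero and variance $\rho/(1-\rho)$. By Chebyshev's inequality, the violation probability given $s$ is at most

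$$
s\Pr\{W>s\}+\frac\rho{1-\rho}\Big(\frac1s\,\mathbb E\big[W^2I\{W\le s\}\big]+\frac1J\Big).
$$

Summing geometric series over dyadic $s$ gives

$$
\sum_ss\,I\{W>s\}\le2W,\qquad\sum_ss^{-1}W^2I\{W\le s\}\le2W .
$$

Averaging over the $J$ values of $s$ proves the claim. □
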